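\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}

\title{A Telescoping Proof of Semimeasure Convergence\\
on Martin-L\"of Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solomonoff's universal semimeasure learns every computable measure $\mu$ with probability~1, but it can fail on individual Martin-L\"of random sequences. The main convergence theorem of Hutter and Muchnik says that some other enumerable semimeasure $W$ learns every computable $\mu$ on every $\mu$-random sequence. We give a self-contained proof of about one page. We take for $W$ a mixture of all programs that output rational forecasts. One application of the definition of randomness bounds the posterior weight of each program by a product of Hellinger affinities, and the errors of $W$ are then bounded by a telescoping series. No expectations, complexity estimates or incomputable intermediate measures are needed. The proof also shows that the Hellinger sum of $W$ is finite on every random sequence.
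\end{abstract}

\section{Introduction}

In sequence prediction one reads symbols $\om_1,\om_2,\ldots$ from an unknown source $\mu$ and must at each step assign probabilities to the next symbol. Solomonoff \cite{Sol64,Sol78} proposed to use the posterior of a universal enumerable semimeasure $M$. He proved that for computable $\mu$ these predictions approach the true conditional probabilities with $\mu$-probability~1.

Many laws that hold with probability~1 hold on every Martin-L\"of (M.L.) random sequence. Hutter and Muchnik \cite{HM04,HM07} showed that Solomonoff's is an exception for some choices of $M$, and Lattimore and Hutter \cite{LH15} extended this to all universal mixtures. The original counterexample can be explained in a paragraph \cite[Sec.~1]{Mil20}. The harder result of Hutter and Muchnik, and our subject here, is their main convergence theorem (\cite[Thm.~8]{HM04}, \cite[Thm.~11]{HM07}): there is an enumerable semimeasure that converges to every computable $\mu$ on all $\mu$-random sequences.

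Their proof passes through an incomputable mixture $D$ of all computable measures. They bound the expected Hellinger sum between consecutive finite parts of $D$, convert each expected bound into an individual one, estimate the Kolmogorov complexity of the tests involved, and join the results by a chain inequality. A second argument compares $D$ with an enumerable mixture of ``quasimeasures''. The closest later work we know of is by Milovanov \cite{Mil20}, who predicts after a string $x$ with the computable measure $Q$ minimizing $3K(Q)-\log Q(x)$, where $K$ is prefix complexity. He derives M.L.-convergence from Vovk's theorem on sequences random for two measures \cite{Vov87} and from the divergence of the randomness deficiency on non-random sequences. He also bounds the sum of squared errors. His selection rule does not, however, supply an enumerable semimeasure.

In this note we prove the theorem of Hutter and Muchnik by a direct calculation. The error of a mixture is at most the average error of its components under the posterior weights. We show that on a random sequence the weight of a component is at most a constant times a product $N_1\cdots N_{t-1}$ of numbers in $[0,1]$, while its error at time $t$ is at most $2(1-N_t)$. The theorem then comes down to
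\[
  \sum_{t=1}^\infty N_1\cdots N_{t-1}\,(1-N_t)\;\le\;1 .
\]
This inequality covers components that predict well, components that predict badly, and components that stop predicting, so we never have to tell them apart.

Several ingredients are borrowed. The normalized geometric mean of two forecasts is due to Vovk \cite{Vov87}, and it is used in \cite{HM04} for bounds in expectation. Mixing over a restricted class with quickly decreasing weights is the idea of \cite{HM04}, and the factor 3 in \cite{Mil20} serves a similar purpose. Partial computable strategies and rounding to rational values are standard in the theory of martingales \cite{DH10}. What we add is the bound on posterior weights and the telescoping sum, which replace the route through $D$.

Section~\ref{secNot} fixes notation, and Section~\ref{secW} contains the whole proof. Section~\ref{secV}, which the theorem does not need, applies the same calculation to the particular mixtures of \cite{HM04}. Section~\ref{secConc} concludes.

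\section{Notation \& Random Sequences}\label{secNot}

\paragraph{Strings.}
Let $\X$ be a finite alphabet. We write $a\in\X$ for symbols, $x,y\in\X^*$ for strings, $\ell(x)$ for length, and $\om\in\X^\infty$ for infinite sequences, with $\om_{<t}:=\om_1\ldots\om_{t-1}$. The indices $i,k,s,t$ start at~1.

\paragraph{Computability.}
A real function is \emph{enumerable} if it is the pointwise limit of a computable non-decreasing sequence of rational-valued functions. It is \emph{computable} if it can be computed to any given precision. A true strict inequality between computable reals can be confirmed in finite time.

\begin{definition}[Semimeasures and forecasts]
A semimeasure is a function $\nu:\X^*\to[0,1]$ with $\sum_a\nu(xa)\le\nu(x)$ for all $x$. It is a measure if these are equalities and the empty string has value $1$. Its posterior, or forecast, is $\nu(a|x):=\nu(xa)/\nu(x)$ for $\nu(x)>0$.
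\end{definition}

Conversely, any numbers $\nu(a|x)\ge0$ with $\sum_a\nu(a|x)\le1$ define a semimeasure $\nu(x):=\prod_{t\le\ell(x)}\nu(x_t|x_{<t})$, which is enumerable if these numbers are. Let $M$ be a universal enumerable semimeasure, that is, one which bounds each enumerable semimeasure up to a constant factor \cite{ZL70}. As in \cite{HM04}, we define randomness by Levin's criterion \cite{Lev73}.

\begin{definition}[M.L.-randomness]
For a computable measure $\mu$, a sequence $\om$ is $\mu$-random if its deficiency $d_\mu(\om):=\sup_t\log_2[M(\om_{<t})/\mu(\om_{<t})]$ is finite.
\end{definition}

Let $\om$ be $\mu$-random. Since $M>0$, all $\mu(\om_{<t})$ are positive. Since $M$ is universal, every enumerable semimeasure $\rho$ has a constant $c$ with
\begin{equation}\label{eqRand}
  \rho(\om_{<t})\;\le\;c\,\mu(\om_{<t})\qquad\text{for all }t.
\end{equation}

\paragraph{Hellinger distance.}
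With $\mu$ and $\om$ fixed, we measure the error of $\nu$ at time $t$ by
\[
  h_t(\nu)\;:=\;\sum_a\Big(\sqrt{\nu(a|\om_{<t})}-\sqrt{\mu(a|\om_{<t})}\Big)^2 .
\]
For $u,v\in[0,1]$ we have $|u-v|\le2|\sqrt u-\sqrt v|$. Hence $h_t(\nu)\to0$ implies $\nu(a|\om_{<t})-\mu(a|\om_{<t})\to0$ for every $a$.

\section{M.L.-Convergence of the Program Mixture $W$}\label{secW}

\begin{theorem}[Convergence on all random sequences]\label{thMain}
There is an enumerable semimeasure $W$ with the following property. If $\mu$ is a computable measure and $\om$ is $\mu$-random, then $\sum_t h_t(W)<\infty$. In particular,
\[
  W(a|\om_{<t})-\mu(a|\om_{<t})\;\longrightarrow\;0
  \qquad\text{as $t\to\infty$, for all $a\in\X$.}
\]
\end{theorem}

List all programs. Say that program $i$ \emph{answers} on input $x$ if it halts and outputs a probability vector on $\X$ with rational entries. Let $\nu_i(\cdot|x)$ be this vector, or the zero vector if there is no answer. These forecasts define semimeasures $\nu_i$ that are enumerable uniformly in $i$. Fix enumerable weights $w_i>0$ with $\sum_iw_i\le1$, for instance $w_i=2^{-i}$, and define the enumerable semimeasure
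\[
  W(x)\;:=\;\sum_i w_i^4\,\nu_i(x).
\]
We first check that rounding to rational forecasts costs only a constant factor.

\begin{lemma}[Rounding]\label{lemRound}
For every computable measure $\mu$ there is a $k$ with $\nu_k\ge\frac12\mu$, and hence $W\ge\frac12w_k^4\,\mu$.
\end{lemma}

\begin{proof}
On input $x$, let program $k$ search in parallel through all rational probability vectors $q$ and output the first for which it confirms
\[
  q_a\,\mu(x)\;>\;(1-2^{-\ell(x)-2})\,\mu(xa)\qquad\text{for all }a.
\]
If $\mu(x)>0$, such a $q$ exists, because the numbers $(1-2^{-\ell(x)-2})\mu(a|x)$ sum to less than~1. So for $\mu(x)>0$ the program answers on every prefix of $x$, and multiplying its forecasts gives $\nu_k(x)\ge\mu(x)\prod_{n\ge0}(1-2^{-n-2})\ge\frac12\mu(x)$. For $\mu(x)=0$ the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thMain}]
Fix $\mu$ and $\om$, and take $k$ from Lemma~\ref{lemRound}.

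\medskip\noindent
$(i)$ \emph{One test.} For $\mu(x)>0$ define the affinity and the normalized geometric mean
\[
  N_i(x):=\sum_a\sqrt{\nu_i(a|x)\mu(a|x)},
  \qquad
  \rho_i(a|x):=\frac{\sqrt{\nu_i(a|x)\mu(a|x)}}{N_i(x)},
\]
and put $\rho_i(a|x):=0$ if $\mu(x)=0$ or $N_i(x)=0$. The forecasts $\rho_i(a|x)$ are enumerable uniformly in $i$. Indeed, output 0 until program $i$ has answered on $x$ and both $\mu(x)>0$ and $N_i(x)>0$ are confirmed; from then on the quotient can be computed to any precision. Thus $\rho:=\sum_iw_i\rho_i$ is an enumerable semimeasure, and (\ref{eqRand}) gives a single constant $c$ with
\begin{equation}\label{eqTest}
  w_i\,\rho_i(\om_{<t})\;\le\;c\,\mu(\om_{<t})\qquad\text{for all $i$ and $t$.}
\end{equation}

\noindent
$(ii)$ \emph{Posterior weights.} Let $x=\om_{<t}$ and $P_{i,t}:=\prod_{s<t}N_i(\om_{<s})$. Every prefix $y$ of $\om$ satisfies $\sqrt{\nu_i(a|y)\mu(a|y)}=N_i(y)\rho_i(a|y)$, both sides being zero if $N_i(y)=0$. Multiplying along $x$ gives $\sqrt{\nu_i(x)\mu(x)}=P_{i,t}\,\rho_i(x)$. The posterior weights $\pi_{i,t}:=w_i^4\nu_i(x)/W(x)$ sum to 1 over $i$, so Lemma~\ref{lemRound} and (\ref{eqTest}) yield
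\begin{equation}\label{eqPost}
  \pi_{i,t}\;\le\;\sqrt{\pi_{i,t}}
  \;\le\;\frac{\sqrt2\,w_i^2}{w_k^2}\sqrt{\frac{\nu_i(x)}{\mu(x)}}
  \;=\;\frac{\sqrt2\,w_i^2}{w_k^2}\,\frac{\rho_i(x)}{\mu(x)}\,P_{i,t}
  \;\le\;C\,w_iP_{i,t},
\end{equation}
where $C:=\sqrt2\,c/w_k^2$.

\medskip\noindent
$(iii)$ \emph{Telescoping.} Expanding the squares shows $0\le h_t(\nu_i)\le2(1-N_i(x))$. Moreover $W(a|x)=\sum_i\pi_{i,t}\,\nu_i(a|x)$, and $(\sqrt u-\sqrt v)^2$ is convex in $u$. By Jensen's inequality and (\ref{eqPost}),
\[
  h_t(W)\;\le\;\sum_i\pi_{i,t}\,h_t(\nu_i)
  \;\le\;2C\sum_iw_iP_{i,t}\,(1-N_i(x))
  \;=\;2C\sum_iw_i\,(P_{i,t}-P_{i,t+1}).
\]
Since $P_{i,1}=1$ and $P_{i,t}\ge0$, summing over $t$ gives $\sum_th_t(W)\le2C\sum_iw_i\le2C$.
\end{proof}

Step $(i)$ shows why the argument does not extend to a mixture of all enumerable semimeasures. A program reveals its forecast all at once, and this lets us divide by $N_i(x)$. For a general enumerable semimeasure we only have approximations from below, which do not suffice to enumerate the quotient.

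\paragraph{Size of the bound.}
Choose the weights $w_i=2^{-K(i)}$, and let $K(\mu)$ be the least prefix complexity of a program computing $\mu$. From such a program one can compute both $k$ and a program enumerating $\rho$. Hence $1/w_k=O(2^{K(\mu)})$. The standard estimate $\rho=O(2^{K(\rho)}M)$ \cite{LV97} likewise allows $c=O(2^{K(\mu)+d_\mu(\om)})$. The bound $2C$ therefore reads
\[
  \sum_{t=1}^\infty h_t(W)\;=\;O\big(2^{3K(\mu)+d_\mu(\om)}\big),
\]
with a constant independent of $\mu$ and $\om$. In \cite{HM04} no rate is obtained for the enumerable predictor, and the bound for $D$ is exponential in the index of $\mu$ rather than in its complexity. For the squared errors of his selection rule, Milovanov \cite[Thm.~7]{Mil20} has a better bound, roughly the square root of ours.

\section{M.L.-Convergence of Quasimeasure Mixtures}\label{secV}

Our $W$ differs from the semimeasure constructed in \cite{HM04}, but the method does not depend on this change. The quasimeasures of \cite{HM04} form a list as in the next proposition. Taking all indices for $I$ gives the enumerable predictor of that paper, and taking only the indices of measures gives $D$.

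\begin{proposition}[Convergence of the original mixtures]
Let $\sigma_1,\sigma_2,\ldots$ be uniformly enumerable semimeasures, each of which is a computable measure or vanishes on all sufficiently long strings. Let $I$ be any set of indices such that every computable measure equals $\sigma_k$ for some $k\in I$. Put $V:=\sum_{i\in I}\eps_i\sigma_i$ with $\eps_i:=i^{-6}2^{-i}$. Then $h_t(V)\to0$ for every computable measure $\mu$ and every $\mu$-random $\om$.
\end{proposition}

\begin{proof}
Let $\mu=\sigma_k$ with $k\in I$, so that $V\ge\eps_k\mu$. Put $\pi_{i,t}:=\eps_i\sigma_i(\om_{<t})/V(\om_{<t})$, and let $\sigma_i(\cdot|x):=0$ if $\sigma_i(x)=0$. As in $(iii)$,
\[
  h_t(V)\;\le\;\sum_{i\in I}\pi_{i,t}\,h_t(\sigma_i).
\]
Applying (\ref{eqRand}) to $\sum_{i\ge1}2^{-i}\sigma_i$ gives $\pi_{i,t}=O(i^{-6})$ uniformly in $t$, and $h_t(\sigma_i)\le2$. By dominated convergence it suffices to show that each term tends to zero.

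This is clear if $\sigma_i$ vanishes on long strings. Otherwise $\sigma_i$ is a computable measure, and we define $N_i$, $\rho_i$ and $P_{i,t}$ with $\sigma_i$ in place of $\nu_i$. Then $\rho_i$ is enumerable as in $(i)$, where we now wait for confirmation of $\sigma_i(x)>0$ instead of an answer. By (\ref{eqRand}) for $\rho_i$ and the calculation (\ref{eqPost}), $\pi_{i,t}=O(P_{i,t})$ for this fixed $i$. So the term is $O(P_{i,t}-P_{i,t+1})$. This tends to zero because $P_{i,t}$ is non-negative and non-increasing in $t$.
\end{proof}

\section{Conclusions}\label{secConc}

We derived the convergence theorem of Hutter and Muchnik from one randomness test, Jensen's inequality and a telescoping sum. The proof covers every finite alphabet and every computable measure, including measures with irrational or zero values, and it bounds the Hellinger sum of the enumerable predictor itself.

That bound is exponential in $K(\mu)$ and $d_\mu(\om)$. We do not know whether some enumerable semimeasure admits a polynomial one. Nor does the argument settle the question from \cite{HM04} of whether some \emph{universal} semimeasure converges on all random sequences. By \cite{LH15}, such a semimeasure could not be a universal mixture.

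\begin{thebibliography}{HM04}\small

\bibitem[DH10]{DH10}
R.~G. Downey and D.~R. Hirschfeldt.
\emph{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem[HM04]{HM04}
M.~Hutter and An.~A. Muchnik.
Universal convergence of semimeasures on individual random sequences.
In \emph{Proc.\ ALT 2004}, LNAI 3244, pages 234--248. Springer, 2004. arXiv:cs/0407057.

\bibitem[HM07]{HM07}
M.~Hutter and An.~A. Muchnik.
On semimeasures predicting Martin-L\"of random sequences.
\emph{Theoretical Computer Science}, 382:247--261, 2007. arXiv:0708.2319.

\bibitem[Lev73]{Lev73}
L.~A. Levin.
On the notion of a random sequence.
\emph{Soviet Mathematics Doklady}, 14:1413--1416, 1973.

\bibitem[LH15]{LH15}
T.~Lattimore and M.~Hutter.
On Martin-L\"of (non-)convergence of Solomonoff's universal mixture.
\emph{Theoretical Computer Science}, 588:2--15, 2015.

\bibitem[LV97]{LV97}
M.~Li and P.~M.~B. Vit\'anyi.
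\emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, 2nd edition, 1997.

\bibitem[Mil20]{Mil20}
A.~Milovanov.
Predictions and algorithmic statistics for infinite sequences.
arXiv:2005.03467, 2020.

\bibitem[Sol64]{Sol64}
R.~J. Solomonoff.
A formal theory of inductive inference, parts 1 and 2.
\emph{Information and Control}, 7:1--22 and 224--254, 1964.

\bibitem[Sol78]{Sol78}
R.~J. Solomonoff.
Complexity-based induction systems: comparisons and convergence theorems.
\emph{IEEE Transactions on Information Theory}, 24:422--432, 1978.

\bibitem[Vov87]{Vov87}
V.~G. Vovk.
On a randomness criterion.
\emph{Soviet Mathematics Doklady}, 35(3):656--660, 1987.

\bibitem[ZL70]{ZL70}
A.~K. Zvonkin and L.~A. Levin.
The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms.
\emph{Russian Mathematical Surveys}, 25(6):83--124, 1970.

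\end{thebibliography}

\end{document}
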